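# Likelihood Landscape and Sharp Iteration Complexity of EM for Low-Rank SPDE State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines whether, and how fast, the Expectation-Maximisation (EM) algorithm finds the maximum likelihood estimate in a low-rank state-space model with Matérn innovations of smoothness one. The model is assumed to be correctly specified and centred, with $m$ sites fixed in time and a quasi-uniform mesh of $R$ vertices. The series length $T$ and an effective spatial dimension must exceed fixed constants.

For one observed variable, on any arrangement of sites and any fixed compact parameter box, we prove that with probability at least $1-C/T$ the likelihood has a single stationary point. The nugget, loading, autoregressive coefficient and range are all unknown. EM converges to this point from every starting value in the box. In the worst case it needs order $m+R$ iterations for each digit of accuracy, so lowering the rank does not remove the slowdown. For evenly spread sites, a centred EM needs order $\max(1,R/\sqrt m)$ iterations per digit, while an explicit step built from the same Kalman smoother output needs a bounded number.

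For multivariate data with as many latent fields as variables, distinct autoregressive coefficients and sufficiently overlapping networks, the same results hold in a neighbourhood of the true parameter whose size does not depend on $m$, $R$ or $T$.

## 1 Introduction

State-space models (SSMs) are a standard tool for data indexed by space and time. Their parameters are commonly estimated by the EM algorithm, whose E-step is a pass of the Kalman smoother (Shumway and Stoffer, 1982; Xu and Wikle, 2007; Fassò and Finazzi, 2011). Rodeschini et al. (2025) proposed a low-rank SSM (LR-SSM) in which the innovations are represented on a finite element mesh through the stochastic partial differential equation (SPDE) approach of Lindgren et al. (2011). With $R$ vertices, $m$ sites and $T$ time points, a pass costs $\mathcal O(mR^2T)$.

The cost of a pass is only one part of scalability. One also needs to know how many passes are required, and whether they lead to the maximum likelihood estimate (MLE). Rodeschini et al. (2025) observe a persistent bias in the estimated ranges and point to the need for consistent starting values.

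The shape of spatial likelihoods has long been debated. Warnes and Ripley (1987) and Mardia and Watkins (1989) discuss their possible multimodality. Zhang (2004) showed that under fixed-domain asymptotics only a combination of the Matérn variance and range can be learned from one realisation, so the likelihood has a ridge. Tang et al. (2021) and Castruccio (2026) study the maximiser in the presence of a nugget. An iterative algorithm needs a further property, namely the absence of other stationary points. Åström and Söderström (1974) established this property asymptotically for scalar autoregressive moving average models.

The general theory of EM gives convergence to stationary points (Wu, 1983) and expresses the local rate as a fraction of missing information (Dempster et al., 1977). Balakrishnan et al. (2017) give finite-sample guarantees near the true parameter, and global guarantees are known for special mixtures (Xu et al., 2016). The choice of missing data is known to affect the speed (Meng and van Dyk, 1997; Tan, 2023). The closest high-dimensional analysis we know is that of Agapiou et al. (2014), who show how a Gibbs sampler for a prior scale parameter slows down as the discretisation is refined. We are not aware of a global convergence theorem or of sharp iteration bounds for EM in a spatial SSM.

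In this paper we prove three results, under the assumptions of Section 2.

1. For one variable and an arbitrary network, the likelihood increases along every straight line towards the MLE, in suitable coordinates (Theorem 1).
2. We obtain matching upper and lower bounds on the worst-case convergence of three algorithms (Theorem 2). For evenly spread sites and $R\asymp m$, they need order $m$, $\sqrt m$ and $1$ iterations per digit. The slowest is the usual EM.
3. For one variable and $R\asymp m$, the usual EM nearly conserves an explicit function of the loading and the range while its iterates are interior. It therefore remembers its starting value for order $m$ iterations (Theorem 3).

The first two results also hold for partially heterotopic multivariate data, in a neighbourhood of fixed size.

Section 2 presents the model, the assumptions and the result on the likelihood. Section 3 treats the algorithms, and Section 4 concludes. All proofs are in the Appendix.

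## 2 Multivariate State-Space Model Framework

Let $\Omega\subset\mathbb R^2$ be a convex polygon, triangulated by a shape-regular, quasi-uniform mesh with $R$ vertices. Let $G$ be the stiffness matrix of the piecewise linear basis and $M$ its mass matrix, either consistent or lumped. Variable $i=1,\dots,p$ is observed at all times on a set $\mathcal S_i\subset\Omega$ of $m_i$ sites, and $m=\max_i m_i$. Write $\Psi_{\mathcal S}$ for the matrix of basis functions evaluated on a set $\mathcal S$.

We consider the LR-SSM with $p$ latent fields,

$$
y_{i,t}=\sum_{l=1}^p w_{il}\,\Psi_{\mathcal S_i}z_{l,t}+\varepsilon_{i,t},\qquad z_{l,t}=f_l\,z_{l,t-1}+\eta_{l,t},\qquad t=1,\dots,T, \tag{1}
$$

with $z_{l,0}=0$ and no covariates. The errors $\varepsilon_{i,t}\sim\mathcal N(0,\sigma_i^2I)$ and innovations $\eta_{l,t}\sim\mathcal N(0,Q_{\kappa_l}^{-1})$ are independent, and

$$
Q_\kappa=(4\pi\kappa^2)^{-1}(\kappa^2M+G)M^{-1}(\kappa^2M+G).
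$$

This is the SPDE precision with Neumann conditions. The factor $(4\pi\kappa^2)^{-1}$ gives the underlying Matérn field unit variance, as Rodeschini et al. (2025) specify. The unknown parameters are $\sigma^2$, $W=(w_{il})$, $f$ and $\kappa$.

Let $y$ stack the observations, and let $x=(W\otimes I)z$ be the signal on the mesh. We write $y=\Phi x+\varepsilon$, where $\Phi$ evaluates the signal at the sites.

### 2.1 Effective Dimension and Coordinates

For a set of sites $\mathcal S$, let $\mu_j$ be the eigenvalues of

$$K_{\mathcal S}=\Psi_{\mathcal S}(M+G)^{-1}M(M+G)^{-1}\Psi_{\mathcal S}',$$

and put $\tilde\mu_j=\mu_j/(1+\mu_j)$. Define

$$
\bar N(\mathcal S)=\sum_j\tilde\mu_j,\qquad N(\mathcal S)=\sum_j\tilde\mu_j^2,\qquad \bar N=\max_i\bar N(\mathcal S_i),\qquad N=\max_iN(\mathcal S_i).
$$

Both quantities measure how many spatial modes are visible above the noise.

**Proposition 1.** *For every network, $N\le\bar N\le C\min(R,\sqrt m)$. Suppose that $\mathcal S$ is a regular grid on a fixed square in $\Omega$, or an independent sample from a density bounded below on such a square. Then $N(\mathcal S)\ge c\min(R,|\mathcal S|^{1/2})$, in the second case with probability tending to one as $|\mathcal S|\to\infty$.*

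We call a network *evenly spread* when it satisfies this lower bound.

Let $A=\sqrt{4\pi}\,W\operatorname{diag}(\kappa)$, with columns $a_l$. We use the coordinates $\vartheta=(v,u,k)$, where $v_i=\sigma_i^2$ and $k_l=\kappa_l^2$. For $p\ge2$ we take $u=(\operatorname{vec}A,f)$. For $p=1$ we take $w>0$ and

$$
u=(u_+,u_-)=\left(\frac{(1-f)^2}{A^2},\ \frac{(1+f)^2}{A^2}\right).
$$

This is a smooth bijection from $\{A>0,\ |f|<1\}$ onto $(0,\infty)^2$. Varying $k$ with $u$ fixed moves along the ridge of Zhang (2004).

The three blocks are learned at different rates, which we record in the norm

$$
\|d\|_D^2=d'Dd=m|d_v|^2+N|d_u|^2+|d_k|^2 .
$$

Let $\bar D$ be the diagonal matrix obtained from $D$ by replacing $N$ with $\bar N$. With $\Sigma_\vartheta=\operatorname{Var}_\vartheta(y)$, the MLE minimises

$$
L(\vartheta)=T^{-1}\{\log\det\Sigma_\vartheta+y'\Sigma_\vartheta^{-1}y\}.
$$

### 2.2 Shape of the Likelihood

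**Assumption 1.** *The data follow (1) with parameter $\vartheta^\circ$, an interior point of a compact box $\mathcal P$ in the coordinates $\vartheta$. One of the following holds.*

*(i) $p=1$, and $\mathcal P\subset(0,\infty)^4$ is arbitrary.*

*(ii) $p\ge2$, the true $W$ is invertible, the true $\sigma_i^2$ and $\kappa_l$ are positive, the true $f_l\in(-1,1)$ are distinct, and $\mathcal P$ has diameter at most $\delta_0$.*

In case (i), every compact set of admissible parameters lies in such a box. In case (ii), $\delta_0>0$ depends only on $\vartheta^\circ$, $p$, $\Omega$, the mesh regularity and the constant $c_0$ below.

**Assumption 2.** *The common sites $\mathcal S_\cap=\bigcap_i\mathcal S_i$ satisfy $|\mathcal S_\cap|\ge c_0m$ and $N(\mathcal S_\cap)\ge c_0N$, for a fixed $c_0\in(0,1]$.*

This assumption is automatic for $p=1$. For $p\ge2$ it holds when a fixed fraction of the sites is shared and evenly spread.

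**Assumption 3.** *$N\ge N_0$ and $T\ge T_0$.*

The constants $N_0$ and $T_0$, and all constants $c,C>0$, depend only on $\mathcal P$, $\vartheta^\circ$, $p$, $c_0$, $\Omega$ and the mesh regularity. They do not depend on $m$, $R$, $T$ or the positions of the sites. The constants for evenly spread networks also depend on the square and density in Proposition 1. No relation between $T$ and $m$ is required.

**Theorem 1 (Absence of Spurious Stationary Points).** *Under Assumptions 1–3 there is an event $\mathcal E$, of probability at least $1-C/T$, on which $L$ has a unique minimiser $\hat\vartheta$ in $\mathcal P$. This point is interior, and for every $\vartheta\in\mathcal P$,*

$$
c\|\vartheta-\hat\vartheta\|_D^2\ \le\ \nabla L(\vartheta)'(\vartheta-\hat\vartheta)\ \le\ C\|\vartheta-\hat\vartheta\|_D^2 . \tag{2}
$$

*In particular, on $\mathcal E$, $L$ has no other stationary point and no local minimum on the boundary, and $L(\vartheta)-L(\hat\vartheta)\asymp\|\vartheta-\hat\vartheta\|_D^2$. Moreover, any measurable choice of minimiser satisfies $\mathbb E\|\hat\vartheta-\vartheta^\circ\|_D^2\le C/T$.*

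The proof is in Appendix C. Inequality (2) is a one-point convexity property, of the type used by Hardt et al. (2018) for linear dynamical systems.

Three facts produce it when $p=1$. The three parameter blocks are almost orthogonal on every design. The covariance is monotone in $k$ in the positive semidefinite order. Finally, the temporal precision is almost linear in $u$, which lets us adapt an argument of Åström and Söderström (1974).

## 3 Parameter Estimation

### 3.1 The Algorithms

We compare three iterations of the form

$$\vartheta^{(n+1)}\in\arg\min_{\vartheta'\in\mathcal P}U(\vartheta'\mid\vartheta^{(n)}),$$

where $U(\vartheta'\mid\vartheta)\ge L(\vartheta')$, with equality at $\vartheta'=\vartheta$. Terms that do not depend on $\vartheta'$ are omitted below.

**Standard EM.** The missing data are the unit-variance fields $z$:

$$
U_{\rm S}(\vartheta'\mid\vartheta)=-\tfrac2T\,\mathbb E_\vartheta[\log p_{\vartheta'}(y,z)\mid y].
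$$

This is the algorithm of Rodeschini et al. (2025), with the exact M-step over a compact set by which they define it.

**Centred EM.** The function $U_{\rm C}$ is defined in the same way, with the signal $x$ as missing data.

**Covariance bound.** Let $\Xi_\vartheta=\operatorname{Var}_\vartheta(x)$, $V_\vartheta=\operatorname{Var}_\vartheta(\varepsilon)$, $\hat x=\mathbb E_\vartheta[x\mid y]$ and $\hat\varepsilon=y-\Phi\hat x$. Put

$$
U_{\rm B}(\vartheta'\mid\vartheta)=T^{-1}\{\operatorname{tr}(\Sigma_\vartheta^{-1}\Sigma_{\vartheta'})+\hat x'\Xi_{\vartheta'}^{-1}\hat x+\hat\varepsilon'V_{\vartheta'}^{-1}\hat\varepsilon\}.
$$

This bounds $L$ because $\log\det$ is concave and

$$y'\Sigma^{-1}y=\min_x\{x'\Xi^{-1}x+(y-\Phi x)'V^{-1}(y-\Phi x)\}.$$

The device is known for variance components (Wipf and Nagarajan, 2010; Zhou et al., 2019). Our contribution is its rate.

The analysis of $U_{\rm B}$ also justifies an explicit **scaled step**,

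$$
\vartheta^{(n+1)}=\operatorname{Proj}_{\mathcal P}\{\vartheta^{(n)}-\gamma\bar D^{-1}\nabla L(\vartheta^{(n)})\}, \tag{3}
$$

where the projection clips each coordinate. The step size starts at $\gamma=1$ and is never increased. With $d=\vartheta^{(n+1)}-\vartheta^{(n)}$, it is halved until

$$L(\vartheta^{(n+1)})\le L(\vartheta^{(n)})+\nabla L(\vartheta^{(n)})'d+\|d\|_{\bar D}^2/(2\gamma).$$

By Fisher's identity, $\nabla L(\vartheta)$ is the gradient of $U_{\rm S}(\cdot\mid\vartheta)$ at $\vartheta$. Thus (3) needs only the usual E-step, together with a single initial computation of $\bar N$.

### 3.2 Iteration Complexity

Define the worst-case error after $n$ iterations by

$$
\rho_n=\sup_{\vartheta^{(0)}\in\mathcal P\setminus\{\hat\vartheta\}}\frac{L(\vartheta^{(n)})-L(\hat\vartheta)}{L(\vartheta^{(0)})-L(\hat\vartheta)} .
$$

**Theorem 2 (Sharp Convergence Rates).** *Let Assumptions 1–3 hold. On $\mathcal E$, for every $n\ge1$,*

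$$
(1-C/\tau)_+^{2n}\ \le\ \rho_n\ \le\ (1-c/\tau)^n, \tag{4}
$$

*where $\tau$ is given by the following table.*

| Algorithm | $\tau$ | Order of $\tau$ if $\mathcal S_\cap$ is evenly spread |
|---|---|---|
| Standard EM | $m+R$ | $m+R$ |
| Centred EM | $R/N$ | $\max(1,R/\sqrt m)$ |
| Covariance bound | $\bar N/N$ | $1$ |

*The scaled step (3) satisfies the upper bound with $\tau=\bar N/N$, and halves $\gamma$ at most $C$ times in total.*

The proof is in Appendix D. The initial gap $L(\vartheta^{(0)})-L(\hat\vartheta)$ is at most $Cm$. Hence $\mathcal O(\tau\log(mT))$ iterations bring the iterate within $D$-distance $1/T$ of the MLE, which is below the statistical scale $T^{-1/2}$. For one variable and evenly spread sites, (3) therefore reaches the MLE to this accuracy from any point of $\mathcal P$ in $\mathcal O(\log(mT))$ smoother passes.

The standard EM is slow because a move along the ridge changes both $W$ and $\kappa$. Per time point, the complete data carry information of order $m+R$ about such a move, while the observations carry information of order one. Reducing $R$ makes each iteration cheaper, but leaves $\tau\ge m$.

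### 3.3 Dependence on the Starting Value

The next result shows that the slowness also affects ordinary starting values.

**Theorem 3 (Memory of the Standard EM).** *Let $p=1$ and let Assumptions 1–3 hold. On $\mathcal E$, the standard EM has the following properties from every starting value in $\mathcal P$.*

*(i) Each iteration changes $w$, $f$ and $\kappa$ by at most $C\sqrt m/\min(m,R)$.*

*(ii) Suppose that $c_1\le R/m\le1/c_1$ and that $\vartheta^{(1)},\dots,\vartheta^{(n)}$ are interior points of $\mathcal P$. Then, with $C$ also depending on $c_1$,*

$$
\left|\log\frac{\kappa^{(n)}}{\kappa^{(0)}}-\alpha\log\frac{w^{(n)}}{w^{(0)}}\right|\le C\left(\frac nm+\frac{\log^2N}{N}\right),\qquad \alpha=\frac m{2R}\left(\frac{\|y\|^2}{mTv^\circ}-1\right)\asymp1 .
$$

The proof is in Appendix E. The regime $R\asymp m$ corresponds to choosing the rank as a fixed percentage of the number of sites.

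In this regime, part (i) shows that an EM stopped after $o(\sqrt m)$ iterations returns its starting values of $w$, $f$ and $\kappa$, up to $o(1)$. From a fixed incorrect start it is therefore inconsistent as $m,T\to\infty$, although the MLE is consistent.

Part (ii) shows that $\log\kappa-\alpha\log w$ is nearly conserved. Suppose that its starting value differs from its value at the MLE by a fixed amount, and that $N$ is large. Then, unless it meets the boundary, EM needs order $m$ iterations to come close to the MLE.

## 4 Conclusion

For a correctly specified univariate LR-SSM with sufficiently many time points and resolved spatial modes, the likelihood has a single stationary point in any fixed parameter box, with high probability. Consistent starting values are then unnecessary for convergence. The obstacle is the number of iterations, which for the standard EM grows linearly in $m+R$. For evenly spread sites, the scaled step removes this growth without changing the E-step.

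The multivariate results are local, and we do not know whether the multivariate likelihood can have spurious maxima elsewhere. We have not treated fewer latent fields than variables, covariates, networks that change over time, or misspecification due to the mesh. The simulations of Rodeschini et al. (2025) involve several of these features. Our results therefore identify a possible source of the bias they report, without establishing its cause.

## Appendix

Appendix A fixes the notation, and Appendix B collects spectral bounds. Appendices C–E prove the three theorems.

### A Notation

Let $G\varphi_j=\lambda_jM\varphi_j$, where the $\varphi_j$ are $M$-orthonormal and $0=\lambda_1\le\dots\le\lambda_R$. We identify $\varphi_j$ with its finite element function, so that $\varphi_1=|\Omega|^{-1/2}$.

All latent vectors are expressed in this basis, and $x\in\mathbb R^p\otimes\mathbb R^T\otimes\mathbb R^R$. The matrix $\Lambda=\operatorname{diag}(1+\lambda_j)$ acts on the last factor. With $\Phi_{\mathcal S}=(\varphi_j(s))_{s\in\mathcal S,\,j}$, we have

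$$K_{\mathcal S}=\Phi_{\mathcal S}\Lambda^{-2}\Phi_{\mathcal S}',\qquad \Phi=\bigoplus_iI_T\otimes\Phi_{\mathcal S_i}.$$

Let $J$ be the lower shift on $\mathbb R^T$ and $\Gamma(f)=\{(I-fJ)'(I-fJ)\}^{-1}$. Then

$$
\tilde\Xi:=\Lambda\Xi\Lambda=\sum_la_la_l'\otimes\Gamma(f_l)\otimes E(k_l),\qquad E(k)=\operatorname{diag}\frac{(1+\lambda_j)^2}{(k+\lambda_j)^2}.
$$

The following property is immediate from this formula.

**(P)** *Uniformly on $\mathcal P$, $cI\preceq\tilde\Xi\preceq CI$. A derivative of $\tilde\Xi$ or $\tilde\Xi^{-1}$ of fixed order, containing $r$ differentiations in $k$, equals $\Lambda^{-r}$ times a bounded matrix that commutes with $\Lambda$.*

Put $\Sigma_*=\Phi\Lambda^{-2}\Phi'+I$ and $H=\Sigma_*^{-1/2}\Phi\Lambda^{-1}$. Then $H=\bigoplus_iI_T\otimes H_{\mathcal S_i}$, where $H_{\mathcal S}=(K_{\mathcal S}+I)^{-1/2}\Phi_{\mathcal S}\Lambda^{-1}$. The whitened data and covariance are

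$$
\tilde y=\Sigma_*^{-1/2}y,\qquad\tilde\Sigma=\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}=H\tilde\Xi H'+V(I-HH').
$$

Hence $cI\preceq\tilde\Sigma\preceq CI$. We write $S=\tilde y\tilde y'$ and $\tilde\Sigma^\circ=\tilde\Sigma_{\vartheta^\circ}$.

For matrices, $\|X\|_\infty$ is the operator norm, $\|X\|_1=T^{-1}\operatorname{tr}|X|$ and $\|X\|_2^2=T^{-1}\operatorname{tr}X'X$. For symmetric matrices put

$$
\langle X,Y\rangle_\vartheta=T^{-1}\operatorname{tr}(\tilde\Sigma_\vartheta^{-1}X\tilde\Sigma_\vartheta^{-1}Y),
$$

so that $\langle X,X\rangle_\vartheta\asymp\|X\|_2^2$. Finally, $\partial_d$ denotes the derivative in direction $d$. Since $N\le\min(m,R)$, Assumption 3 makes both $m$ and $R$ large.

### B Spectral Bounds and Proof of Proposition 1

**A pointwise bound.** Let $h\asymp R^{-1/2}$ be the mesh size and $\mathcal L_h=M^{-1}G$. We first recall the discrete Agmon inequality (compare Heywood and Rannacher, 1982): every finite element function $g$ satisfies

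$$
\|g\|_{L^\infty}^2\le C\|g\|_{L^2}\|(1+\mathcal L_h)g\|_{L^2}. \tag{5}
$$

For the consistent mass matrix, let $b=(1+\mathcal L_h)g$, and let $\bar g$ solve $(1-\Delta)\bar g=b$ with Neumann conditions. Elliptic regularity on a convex polygon and the standard finite element estimates (Grisvard, 1985; Ciarlet, 2002) give

$$
\|\bar g\|_{H^2}+h^{-2}\|g-\bar g\|_{L^2}+h^{-1}\|g-\bar g\|_{L^\infty}\le C\|b\|_{L^2},\qquad h^2\|b\|_{L^2}\le C\|g\|_{L^2}.
$$

Combining these with $\|\bar g\|_{L^\infty}^2\le C\|\bar g\|_{L^2}\|\bar g\|_{H^2}$ proves (5). Lumping changes $g'Mg$ and $g'GM^{-1}Gg$ by bounded factors, so (5) holds in that case too.

Apply (5) to $g=\sum_{\lambda_j\le\lambda}\varphi_j(s)\varphi_j$. This gives $\sum_{\lambda_j\le\lambda}\varphi_j(s)^2\le C(1+\lambda)$. Integrating over $s$, and separately summing over dyadic ranges of $\lambda$, we obtain

$$
1+\lambda_j\ge cj,\qquad\sum_{\lambda_j\ge\lambda}\frac{\varphi_j(s)^2}{(1+\lambda_j)^2}\le\frac C{1+\lambda}. \tag{6}
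$$

In particular, the entries of $K_{\mathcal S}$ are bounded.

**Proof of Proposition 1.** Split the modes at $\lambda=\sqrt m$. By (6), $K_{\mathcal S_i}$ is the sum of a positive semidefinite matrix of rank at most $C\sqrt m$ and one of trace at most $C\sqrt m$. Weyl's inequality gives $\bar N\le C\sqrt m$. Also $N\le\bar N\le R$.

For the lower bound, divide the square into $n^2$ equal cells, where $n$ is the integer part of a small multiple of $\min(R^{1/2},|\mathcal S|^{1/4})$. Call a cell *good* if its central third contains at least $n^2$ sites. On a grid all cells are good. For a random sample, at least half are good with probability tending to one, by the inequalities of Chebyshev and Markov.

In each good cell place a rescaled copy of a smooth bump that equals one on the central half and vanishes near the cell boundary. Since $nh$ is small, its nodal interpolant equals one on the central third and is supported in the cell. For smooth $\chi$ compactly supported in $\Omega$, integration by parts and the interpolation and inverse estimates give

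$$\|(1+\mathcal L_h)I_h\chi\|_{L^2}\le C\|\chi\|_{H^2}.$$

A combination $g$ of the interpolated bumps with coefficient vector $b$ therefore satisfies

$$
\|(1+\mathcal L_h)g\|_{L^2}^2\le Cn^2|b|^2,\qquad\sum_{s\in\mathcal S}g(s)^2\ge n^2|b|^2 .
$$

By the min–max principle, $K_{\mathcal S}$ has at least $n^2/2$ eigenvalues above a constant. If $n=0$, the constant mode gives $N(\mathcal S)\ge c$. ∎

**Further bounds.** By the definitions and (6),

$$
\|H\|_\infty\le1,\quad\|HH'\|_2^2\asymp N,\quad\|HH'\|_1\asymp\bar N,\quad\|\Lambda^{-1}\|_2\le C,\quad\|H\Lambda^{-1}H'\|_1\le C\log N. \tag{7}
$$

For the last bound, the modes $j\le N$ contribute at most $C\sum_{j\le N}j^{-1}$ to $T^{-1}\operatorname{tr}(H'H\Lambda^{-1})$. By Cauchy–Schwarz, the others contribute at most $C\sqrt N(\sum_{j>N}j^{-2})^{1/2}\le C$.

Property (P), (7) and the product rule show that, for a multi-index $\beta$ of fixed order containing coordinate $i$,

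$$
\|\partial^\beta\tilde\Sigma^{\pm1}\|_\infty\le C,\qquad\|\partial^\beta\tilde\Sigma^{\pm1}\|_2\le C\sqrt{D_{ii}}. \tag{8}
$$

Finally, keeping only the constant mode gives, for any nonempty $\mathcal S$,

$$
\|H_{\mathcal S}\Lambda^{-1}H_{\mathcal S}'\|_F\ge\frac{\mathbf 1'(K_{\mathcal S}+I)^{-1}\mathbf 1}{|\Omega|}\ge\frac{|\mathcal S|^2}{|\Omega|\,\mathbf 1'(K_{\mathcal S}+I)\mathbf 1}\ge c. \tag{9}
$$

### C Proof of Theorem 1

#### C.1 A deterministic inequality

**Lemma 1.** *For all $\vartheta,\vartheta^*\in\mathcal P$, with $d=\vartheta-\vartheta^*$,*

$$
c\|d\|_D^2\le\langle\partial_d\tilde\Sigma_\vartheta,\ \tilde\Sigma_\vartheta-\tilde\Sigma_{\vartheta^*}\rangle_\vartheta\le C\|d\|_D^2 .
$$

*Proof.* The upper bound follows from (8). For the lower bound, split the derivative by blocks as $\partial_d\tilde\Sigma_\vartheta=X_v+X_u+X_k$. Write $\tilde\Sigma_\vartheta-\tilde\Sigma_{\vartheta^*}=Y_v+Y_u+Y_k$, where $Y_v=X_v$ and

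$$
Y_u=H\{\tilde\Xi(u,k)-\tilde\Xi(u^*,k)\}H',\qquad Y_k=H\{\tilde\Xi(u^*,k)-\tilde\Xi(u^*,k^*)\}H'.
$$

*Cross terms.* The $v$- and $u$-matrices have operator norms at most $C|d_v|$ and $C|d_u|$. By (P) and (7), the $u$- and $k$-matrices have $\|\cdot\|_1$-norms at most $C\bar N|d_u|$ and $C|d_k|\log N$. The six cross terms are therefore bounded in total by

$$
C\{\bar N|d_v||d_u|+(|d_v|+|d_u|)|d_k|\log N\}\le C\frac{\log N}{\sqrt N}\|d\|_D^2 , \tag{10}
$$

where we used $N\le\bar N\le C\sqrt m$.

*The $v$-term.* Since $(1-\tilde\mu_j)^2\ge1-2\tilde\mu_j$,

$$\langle X_v,Y_v\rangle_\vartheta\ge c\sum_id_{v,i}^2(m_i-2\bar N)\ge cm|d_v|^2.$$

*The $k$-term for $p=1$.* Assume $d_k\ne0$, and put $Z=H\Lambda^{-1}H'$. We have $-E'(k)\succeq c\Lambda^{-1}$ throughout $\mathcal P$. Hence both $-X_k/d_k$ and $-Y_k/d_k$ dominate $cZ$. The trace of a product of positive semidefinite matrices is monotone in each factor. By (9),

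$$
\langle X_k,Y_k\rangle_\vartheta\ge c\,d_k^2\langle Z,Z\rangle_\vartheta\ge c\,d_k^2 .
$$

*The $u$-term for $p=1$.* Put $\Gamma_u=A^2\Gamma(f)$. Then $\Sigma_\vartheta=\Gamma_u\otimes K(k)+vI$, where the eigenvalues $\mu_j(k)$ of $K(k)$ are comparable to $\mu_j$. Diagonalising $K(k)$ gives

$$
\langle X_u,Y_u\rangle_\vartheta=\sum_jT^{-1}\operatorname{tr}\{F_j(\partial_{d_u}\Gamma_u)F_j(\Gamma_u-\Gamma_{u^*})\},\qquad F_j=\mu_j(k)\{\mu_j(k)\Gamma_u+vI\}^{-1}. \tag{11}
$$

Here $F_j\asymp\tilde\mu_jI$. Define

$$
P_u=\tfrac14u_+(2I+J+J')+\tfrac14u_-(2I-J-J').
$$

Direct calculation shows that $\Gamma_u^{-1}$ equals $P_u$, except that $f^2/A^2$ is subtracted from the $(T,T)$ entry.

First replace $\Gamma_u$ by $P_u^{-1}$ throughout (11), including in $F_j$. The matrices $P_u$ commute, are linear in $u$, and are comparable to $I$ on $\mathcal P$. Moreover,

$$
\partial_{d_u}P_u^{-1}=-P_u^{-2}P_{d_u},\qquad P_u^{-1}-P_{u^*}^{-1}=-P_u^{-1}P_{u^*}^{-1}P_{d_u}.
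$$

The $j$th term becomes

$$T^{-1}\operatorname{tr}(F_j^2P_u^{-3}P_{u^*}^{-1}P_{d_u}^2)\ge c\tilde\mu_j^2\|P_{d_u}\|_2^2\ge c\tilde\mu_j^2|d_u|^2.$$

Undoing the replacement changes each of the four factors in (11) by a matrix of bounded rank. These matrices have norm $\mathcal O(\tilde\mu_j)$ for $F_j$ and $\mathcal O(|d_u|)$ for the other two factors. The $j$th term thus changes by $\mathcal O(\tilde\mu_j^2|d_u|^2/T)$. For $T\ge T_0$ we obtain $\langle X_u,Y_u\rangle_\vartheta\ge cN|d_u|^2$.

*The $u$- and $k$-terms for $p\ge2$.* In this step all constants refer to a fixed neighbourhood of $\vartheta^\circ$, chosen before $\delta_0$. Taylor's formula and (8) give

$$\|X_u-Y_u\|_2\le C\delta_0\sqrt N|d_u|,\qquad \|X_k-Y_k\|_2\le C\delta_0|d_k|.$$

For small $\delta_0$ it therefore suffices to prove that $\|X_u\|_2\ge c\sqrt N|d_u|$ and $\|X_k\|_2\ge c|d_k|$.

Restricting the observations to $\mathcal S_\cap$ compresses these whitened matrices to a subspace, and so cannot increase their norms. We may thus replace $H$ by $I\otimes H_{\mathcal S_\cap}$. After multiplication by $A^{-1}$ and its transpose, $X_k$ is block diagonal with blocks

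$$d_{k,l}\,\Gamma(f_l)\otimes H_{\mathcal S_\cap}E'(k_l)H_{\mathcal S_\cap}'.$$

Its lower bound follows from (9).

Next put $g=\sum_la_la_l'\otimes\Gamma(f_l)$. Since $E(k)=I+\mathcal O(\Lambda^{-1})$,

$$
\|X_u\|_2\ge\sqrt{N(\mathcal S_\cap)}\,\|\partial_{d_u}g\|_2-C|d_u|.
$$

Let $B=A^{-1}\partial_{d_u}A$. After multiplication by $A^{-1}$ and its transpose, the blocks of $\partial_{d_u}g$ are

$$
B_{lr}\Gamma(f_r)+B_{rl}\Gamma(f_l)\quad(l\ne r),\qquad 2B_{ll}\Gamma(f_l)+(\partial_{d_u}f_l)\,\partial_f\Gamma(f_l)\quad(l=r).
$$

The entries $(\Gamma_{tt},\Gamma_{t,t+1})$ converge geometrically in $t$, together with their derivatives, to $(1,f)/(1-f^2)$. These limit vectors are linearly independent for two distinct values of $f$, and each is independent of its own derivative. Hence $\|\partial_{d_u}g\|_2\ge c|d_u|$ for $T\ge T_0$. Assumptions 2 and 3 now give the bound for $X_u$.

In both cases the three diagonal terms sum to at least $c\|d\|_D^2$. This dominates (10) when $N\ge N_0$. ∎

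#### C.2 The event $\mathcal E$

Let $B(\vartheta)$ be a deterministic family with $\|\partial^\beta B\|_2\le Cb$ for all $|\beta|\le\dim\mathcal P$. The variance formula for Gaussian quadratic forms gives

$$\operatorname{Var}\{T^{-1}\operatorname{tr}(\partial^\beta B\,S)\}\le Cb^2/T.$$

Sobolev's embedding on $\mathcal P$ then yields

$$
\mathbb E\sup_{\vartheta\in\mathcal P}|T^{-1}\operatorname{tr}\{B(\vartheta)(S-\tilde\Sigma^\circ)\}|^2\le Cb^2/T. \tag{12}
$$

Let $M_{il}(\vartheta)$ be the positive semidefinite matrix defined by

$$(\Lambda x)'M_{il}(\Lambda x)=\sum_t\|\Phi_{\mathcal S_i}z_{l,t}\|^2,\qquad z=(W^{-1}\otimes I)x.$$

By (6), this matrix and its derivatives have $\|\cdot\|_1$- and $\|\cdot\|_2$-norms $\mathcal O(m)$. By (7) and (8), inequality (12) applies to the following families.

| $B$ | $b$ |
|---|---|
| $\partial_i\tilde\Sigma^{-1}$ | $\sqrt{D_{ii}}$ |
| $\partial_i\partial_j\tilde\Sigma^{-1}$ | $\sqrt{D_{ii}D_{jj}}$ |
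| $\tilde\Sigma^{-1}HH'\tilde\Sigma^{-1}$ | $\bar N$ |
| $\tilde\Sigma^{-1}H\Lambda^{-2}H'\tilde\Sigma^{-1}$ | $1$ |
| $\Sigma_*$ | $m$ |
| $B_{il}=\tilde\Sigma^{-1}H\tilde\Xi M_{il}\tilde\Xi H'\tilde\Sigma^{-1}$ | $m$ |

Let $\mathcal E$ be the event that, for each of these families, the supremum of the absolute value in (12) is at most $\epsilon b$. Here $\epsilon$ is a sufficiently small constant. Then $\Pr(\mathcal E)\ge1-C/T$.

#### C.3 Completion of the proof

For any $\vartheta^*$ and any direction $d$,

$$
\begin{aligned}
\partial_dL(\vartheta)&=\langle\partial_d\tilde\Sigma_\vartheta,\tilde\Sigma_\vartheta-\tilde\Sigma_{\vartheta^*}\rangle_\vartheta+r_d(\vartheta;\vartheta^*),\\
r_d(\vartheta;\vartheta^*)&=T^{-1}\operatorname{tr}\{\partial_d\tilde\Sigma_\vartheta^{-1}(S-\tilde\Sigma_{\vartheta^*})\}.
\end{aligned} \tag{13}
$$

Let $\hat\vartheta$ be any minimiser and take $d=\hat\vartheta-\vartheta^\circ$. Convexity of $\mathcal P$ gives $\partial_dL(\hat\vartheta)\le0$. Lemma 1 then gives

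$$c\|d\|_D^2\le|r_d(\hat\vartheta;\vartheta^\circ)|.$$

Together with (12), this proves $\mathbb E\|d\|_D^2\le C/T$. On $\mathcal E$ it gives $\|d\|_D\le C\epsilon$. Thus $\hat\vartheta$ is interior, $\nabla L(\hat\vartheta)=0$, and $\|\tilde\Sigma_{\hat\vartheta}-\tilde\Sigma^\circ\|_2\le C\epsilon$.

Now let $e=\vartheta-\hat\vartheta$. We have $r_e(\hat\vartheta;\hat\vartheta)=0$. Differentiate $r_e(\cdot\,;\hat\vartheta)$ along the segment from $\hat\vartheta$ to $\vartheta$, and write

$$S-\tilde\Sigma_{\hat\vartheta}=(S-\tilde\Sigma^\circ)+(\tilde\Sigma^\circ-\tilde\Sigma_{\hat\vartheta}).$$

The definition of $\mathcal E$ controls the first part. Cauchy–Schwarz and (8) control the second. Hence $|r_e(\vartheta;\hat\vartheta)|\le C\epsilon\|e\|_D^2$.

For small $\epsilon$, (13) and Lemma 1 give (2). Integrating (2) along segments gives the remaining claims. Letting $\vartheta\to\hat\vartheta$ also shows that $\nabla^2L(\hat\vartheta)\asymp D$. ∎

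### D Proof of Theorem 2

We work on $\mathcal E$ and write $\mathbb E_y$ for conditional expectation given $y$ at the current parameter $\vartheta$.

#### D.1 Conditional moments

Put $\zeta=H'\tilde\Sigma^{-1}\tilde y$, so that $\Lambda\hat x=\tilde\Xi\zeta$. The last four families in Appendix C.2 satisfy $\|B\|_1\le Cb$. Consequently, uniformly in $\vartheta$,

$$
\|\zeta\|^2\le CT\bar N,\qquad\|\Lambda^{-1}\zeta\|^2\le CT,\qquad\|\hat\varepsilon\|^2\le C\|y\|^2\le CmT. \tag{14}
$$

Gaussian conditioning gives

$$
\mathbb E_y[\Lambda xx'\Lambda]-\tilde\Xi=\tilde\Xi H'\tilde\Sigma^{-1}(S-\tilde\Sigma)\tilde\Sigma^{-1}H\tilde\Xi . \tag{15}
$$

By (14), the right side has $\|\cdot\|_1$-norm $\mathcal O(\bar N)$. Conditioning reduces variances, so (14) also gives

$$
\mathbb E_y\|\Lambda x\|^2\le CRT,\qquad\mathbb E_y\|x\|^2\le CT,\qquad\mathbb E_y\|\varepsilon\|^2\le CmT. \tag{16}
$$

By (15),

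$$
T^{-1}\mathbb E_y\sum_t\|\Phi_{\mathcal S_i}z_{l,t}\|^2=T^{-1}\operatorname{tr}(M_{il}\tilde\Xi)+T^{-1}\operatorname{tr}\{B_{il}(S-\tilde\Sigma)\}. \tag{17}
$$

The first term is of order $m$: the upper bound follows from (6), and the lower bound from the constant mode. The second term is $\mathcal O(m)$ everywhere and $\mathcal O(\epsilon m)$ at $\hat\vartheta$. Thus (17) is $\mathcal O(m)$ on $\mathcal P$ and at least $cm$ at $\hat\vartheta$.

In the original parameters, $U_{\rm S}=U_1(v',W')+U_2(f',\kappa')$, where

$$
U_1=\sum_i\Big\{m_i\log v_i'+\frac1{v_i'T}\,\mathbb E_y\sum_t\Big\|y_{i,t}-\sum_lw_{il}'\Phi_{\mathcal S_i}z_{l,t}\Big\|^2\Big\}.
$$

Here primes on parameters denote the candidate values. Put $c_j(k)=4\pi k/(k+\lambda_j)^2$. Replacing conditional moments by prior moments in $U_2$ gives

$$
\bar U_2=\sum_{l,j}\Big[\log c_j(k_l')+\frac{c_j(k_l)}{c_j(k_l')}\{1+g_l(f_l'-f_l)^2\}\Big], \tag{18}
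$$

where $g_l=T^{-1}\sum_{t<T}\Gamma(f_l)_{tt}\in[\tfrac12,C]$. By (15), every derivative of $U_2-\bar U_2$ of fixed positive order in the candidate parameters is $\mathcal O(\bar N)$.

#### D.2 Upper bounds

We claim that for each of the three algorithms, and all $\vartheta,\vartheta'\in\mathcal P$,

$$
\partial_d^2U(\vartheta'\mid\vartheta)\le C\tau\|d\|_D^2 , \tag{19}
$$

where the derivatives act on $\vartheta'$.

*Standard EM.* By (14), (17) and (18), the first and second derivatives of $U_{\rm S}$ are $\mathcal O(m+R)$. This remains true after the smooth change of coordinates to $\vartheta'$. Since $D\succeq I$, (19) follows.

*Centred EM.* Property (P) and the inequality $2|d_u||d_k|\Lambda^{-1}\preceq|d_u|^2I+|d_k|^2\Lambda^{-2}$ give

$$
\partial_d^2\tilde\Xi^{\pm1}\preceq C(|d_u|^2I+|d_k|^2\Lambda^{-2}). \tag{20}
$$

Also,

$$T^{-1}\log\det\Xi=2R\log|\det A|-2\sum_{l,j}\log(k_l+\lambda_j).$$

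Together with (6) and (16), these give

$$\partial_d^2U_{\rm C}\le C(m|d_v|^2+R|d_u|^2+|d_k|^2).$$

This proves (19) with $\tau=R/N$.

*Covariance bound.* The trace term of $U_{\rm B}$ is linear in $v'$. Its remaining part is $T^{-1}\operatorname{tr}(H'\tilde\Sigma_\vartheta^{-1}H\,\tilde\Xi_{\vartheta'})$. By (7), (14) and (20),

$$
\partial_d^2U_{\rm B}\le C\|d\|_{\bar D}^2\le C(\bar N/N)\|d\|_D^2 . \tag{21}
$$

This completes the proof of (19).

Now let $e=\vartheta^{(n)}-\hat\vartheta$ and $t\in[0,1]$. The point $\vartheta^{(n)}-te$ lies in $\mathcal P$, and $U(\cdot\mid\vartheta^{(n)})$ is tangent to $L$ at $\vartheta^{(n)}$. By (2) and (19),

$$
L(\vartheta^{(n+1)})\le U(\vartheta^{(n)}-te\mid\vartheta^{(n)})\le L(\vartheta^{(n)})-(ct-C\tau t^2)\|e\|_D^2 .
$$

Take $t$ to be a small multiple of $1/\tau$ and use $L(\vartheta^{(n)})-L(\hat\vartheta)\le C\|e\|_D^2$. This proves the upper bound in (4).

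For the scaled step, (21) shows that

$$L(\vartheta+d)\le L(\vartheta)+\nabla L(\vartheta)'d+C\|d\|_{\bar D}^2.$$

The test on $\gamma$ therefore succeeds whenever $\gamma\le c$, which bounds the number of halvings. The step (3) minimises the tested quadratic over $\mathcal P$, so the preceding argument applies to it.

#### D.3 Lower bounds

Let $\mathcal H_L$ and $\mathcal H_U$ be the Hessians of $L$ and of $U(\cdot\mid\hat\vartheta)$ at $\hat\vartheta$. Then $\mathcal H_U\succeq\mathcal H_L\asymp D$.

If the current value is near $\hat\vartheta$, every minimiser of $U$ is near $\hat\vartheta$, by monotonicity and Theorem 1. The implicit function theorem makes the iteration map differentiable there. Differentiating the tangency identity shows that its Jacobian is $I-\mathcal H_U^{-1}\mathcal H_L$, as in Dempster et al. (1977).

Start at $\hat\vartheta+td$, with $d$ a leading eigenvector of this Jacobian, and let $t\to0$. This gives

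$$
\rho_n\ge\Big(1-\min_{d\ne0}\frac{d'\mathcal H_Ld}{d'\mathcal H_Ud}\Big)^{2n}.
$$

It remains to find a direction for which the quotient is at most $C/\tau$. The gradient of $U$ vanishes at $\hat\vartheta$, so second derivatives may be computed along curves.

*Centred EM and covariance bound.* Multiply $\Xi$ by $e^t$. This curve moves only $u$, so $d'\mathcal H_Ld\le CN$. Along it, up to constants,

$$
U_{\rm C}=pRt+b_0e^{-t},\qquad U_{\rm B}=b_1e^t+b_2e^{-t},
$$

where $b_1=T^{-1}\operatorname{tr}(\tilde\Sigma^{-1}H\tilde\Xi H')\ge c\bar N$. Stationarity gives $b_0=pR$ and $b_2=b_1$. The second derivatives are therefore $pR$ and $2b_1$, as required.

*Standard EM.* Move $k_1$ alone in the coordinates $\vartheta$, so that $d'\mathcal H_Ld\le C$. In the original parameters, the first column of $W$ moves with velocity equal to that column times $-1/(2k_1)$. By (17), $U_1$ contributes at least $cm$ to $d'\mathcal H_Ud$. By (18) and (6), $U_2$ contributes

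$$
\sum_j\Big(\frac1{k_1}-\frac2{k_1+\lambda_j}\Big)^2+\mathcal O(\bar N)\ \ge\ cR-C\sqrt m .
$$

Since $m$ is large, $d'\mathcal H_Ud\ge c(m+R)$. This proves (4). The last column of the table follows from Proposition 1. ∎

### E Proof of Theorem 3

Let $L_w$ and $L_\kappa$ be the derivatives of $L$ with respect to $\log w$ and $\log\kappa$, in the original parameters. Since $A$ is proportional to $w\kappa$,

$$
L_\kappa-L_w=2k\,\partial_kL, \tag{22}
$$

where $\partial_k$ is taken at fixed $(v,u)$.

By (14),

$$L_w=2T^{-1}\{\operatorname{tr}(\tilde\Sigma^{-1}H\tilde\Xi H')-\zeta'\tilde\Xi\zeta\}=\mathcal O(\sqrt m).$$

The matrices $\tilde\Sigma-vI$, $\tilde\Sigma^\circ-v^\circ I$ and $HH'$ have $\|\cdot\|_1$-norm $\mathcal O(\sqrt m)$. Thus (13) gives, on $\mathcal E$,

$$
\partial_vL=m(v-v^\circ)/v^2+\mathcal O(\sqrt m). \tag{23}
$$

Fisher's identity gives

$$\mathbb E_y[\varepsilon'\Phi x]=-vTL_w/2,\qquad \mathbb E_y\|\varepsilon\|^2=T(mv-v^2\partial_vL).$$

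Expanding $\|y\|^2=\|\Phi x+\varepsilon\|^2$, we obtain, uniformly on $\mathcal P$,

$$
T^{-1}\mathbb E_y\|\varepsilon\|^2=mv^\circ+\mathcal O(\sqrt m),\qquad T^{-1}\mathbb E_y\|\Phi x\|^2=2R\alpha v^\circ+\mathcal O(\sqrt m). \tag{24}
$$

The quantity $2R\alpha v^\circ=\|y\|^2/T-mv^\circ$ has mean of order $m$. On $\mathcal E$ it differs from its mean by at most $\epsilon m$. Hence $R\alpha\asymp m$.

**Proof of (i).** Denote the next iterate by primes, and let $\Delta$ be the change in $(w,f,\kappa)$. Since $\mathcal P$ is a box, the point with the new $v'$ and the old $(w,f,\kappa)$ is feasible. Therefore

$$
\{U_1(v',w')-U_1(v',w)\}+\{U_2(f',\kappa')-U_2(f,\kappa)\}\le0 .
$$

By (24), the first bracket is at least $cm(w'-w)^2-C\sqrt m|\Delta|$.

For the second, put $r_j=c_j(k)/c_j(k')$. These ratios are bounded above and below. By (6), all but a bounded number satisfy $|\log r_j|\ge c|k'-k|$. By (18), the second bracket is at least

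$$
\sum_j\{r_j-1-\log r_j+\tfrac12r_j(f'-f)^2\}-C\sqrt m|\Delta|\ \ge\ cR\{(f'-f)^2+(\kappa'-\kappa)^2\}-C\sqrt m|\Delta| .
$$

Thus $\min(m,R)|\Delta|^2\le C\sqrt m|\Delta|$, which proves (i).

**Proof of (ii).** Now $R\asymp m$, so $|\Delta|\le Cm^{-1/2}$. An interior M-step solves the stationarity equations. Those for $w'$ and $v'$ give

$$
\frac{w'}w-1=-\frac{vTL_w}{2\,\mathbb E_y\|\Phi x\|^2},\qquad v'=v^\circ+\mathcal O(m^{-1/2}). \tag{25}
$$

From the second iteration onwards, the current $v$ also equals $v^\circ+\mathcal O(m^{-1/2})$. By (24) and (25),

$$
4R\alpha\log(w'/w)=-L_w+\mathcal O(1).
$$

By (18) and (6), the Hessian of $U_2$ in $(f',\log\kappa')$ equals

$$\operatorname{diag}(2Rg_1,\,4R)+\mathcal O(\sqrt m)$$

along the segment joining the two iterates. Stationarity therefore gives

$$4R\log(\kappa'/\kappa)=-L_\kappa+\mathcal O(1).$$

Subtracting these two relations and using (22),

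$$
|\log(\kappa'/\kappa)-\alpha\log(w'/w)|\le C(1+|\partial_kL|)/m . \tag{26}
$$

It remains to sum $|\partial_kL|$ along the path. Let $e=\vartheta-\vartheta^\circ$. By (13) and the trace-norm bounds used in (10),

$$
|\partial_kL|\le C\{1+(|e_v|+|e_u|)\log N\}\le C\log N .
$$

Lemma 1 and (13) give $\|e\|_D^2\le C(\partial_eL+1)$. By (23) and (25), $|e_v\,\partial_vL|\le C$. Hence

$$N|e_u|^2\le C(|\nabla_uL||e_u|+\log N).$$

The stationarity equations also give $|\nabla_uL|\le Cm|\Delta|$. Combining these bounds,

$$
|\partial_kL|\le C\Big(1+\frac{m\log N}{N}|\Delta|\Big). \tag{27}
$$

Finally, each step decreases $L$ by at least $cm|\Delta|^2$. For $U_1$, this follows by optimising first in $w$ and then in $v$, using (24). For $U_2$, it follows from the Hessian above and stationarity at the new iterate.

By (25) and Theorem 1, $L(\vartheta^{(1)})-L(\hat\vartheta)\le CN$. Summing from the second iteration onwards gives $\sum|\Delta|^2\le CN/m$, and hence $\sum|\Delta|\le C\sqrt{nN/m}$.

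Sum (26), using (27), and add $\mathcal O(m^{-1/2})$ for the first iteration. The total is at most

$$
C\Big(m^{-1/2}+\frac nm+\sqrt{\frac nm}\,\frac{\log N}{\sqrt N}\Big)\le C\Big(\frac nm+\frac{\log^2N}N\Big),
$$

because $N\le C\sqrt m$. ∎
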